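# How Many One-Point Queries Does a Convex Finite Sum Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider zeroth-order minimization of an average of $m$ convex Lipschitz functions on $\mathbb R^d$. Each query returns one value of one randomly drawn component, and the index of that component stays hidden. The general guarantees for this one-point oracle are quadratic in $d$, whereas two values per draw give linear dependence. Ye and Chang (2025) asked which stochastic problems admit linear dependence under one-point feedback.

We settle the question for finite sums. Suppose that the values have bounded variance and are reported with $b$ bits of precision, where $b$ is at least polylogarithmic in $d$. Then the number of queries needed for a fixed small error is, up to logarithmic factors,

$$
\min\Big\{\,d+\sqrt{md}+\big(m^2d/b\big)^{1/3},\ \ d^2\Big\}.
$$

The complexity is $O(d)$ if and only if $m=O(d)$. It stays subquadratic until $m\approx d^3$ with exact values, and until $m\approx d^{5/2}$ with polylogarithmic precision. We also reach error $\varepsilon$ with $O((d+m\log(1/\varepsilon))\varepsilon^{-2})$ queries and no bound on the value variance, which is the two-point rate when $m\log(1/\varepsilon)\le d$. Both upper bounds use a form of residual feedback in which the subtracted observation is chosen by closeness in value instead of closeness in time.

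## 1 Introduction

We study the stochastic convex problem

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_\xi[f(x,\xi)], \tag{1.1}
$$

when only function values can be observed. Under *two-point feedback*, one sample $\xi$ can be evaluated at two points. Subtracting the two values cancels the noise level of that sample, and $O(d\varepsilon^{-2})$ queries suffice for Lipschitz losses (Duchi et al., 2015; Shamir, 2017).

Under *one-point feedback*, every query uses a fresh sample (Flaxman et al., 2005). Zhang et al. (2022) proposed subtracting the preceding observation. With directions $u_t$ on the unit sphere, their residual estimator is

$$
d\cdot\frac{f(x_t+\alpha u_t,\xi_t)-f(x_{t-1}+\alpha u_{t-1},\xi_{t-1})}{\alpha}\,u_t. \tag{1.2}
$$

Ye and Chang (2025) bounded the resulting complexity by $O(d\varepsilon^{-2}+d^2\sigma_0^2\varepsilon^{-4})$, where $\sigma_0^2$ is the variance of the values. The quadratic term appears because $\xi_t\ne\xi_{t-1}$. For finite-sum least squares they replace $\sigma_0^2$ by an upper estimate $\sigma_1^2/d$, where $\sigma_1^2$ is the gradient variance. This moves a factor $d$ into $\sigma_1^2$ but does not reduce the number of queries. They end by asking for problem classes on which linear dependence is attainable.

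Some restriction is necessary, because $\Omega(d^2)$ queries are needed for general noise (Shamir, 2013). The order $d^2\varepsilon^{-4}$ is now known to be optimal for $\varepsilon\gtrsim d^{-1/4}$ (Rajaraman and Han, 2026; Obozov et al., 2026). These lower bounds do not limit the number of values that $\xi$ can take. In empirical risk minimization, including the least-squares example above, $\xi$ takes only $m$ values. **How does the dimension dependence of one-point feedback change with $m$?**

We determine this dependence up to logarithmic factors. The answer also involves the precision $b$ of the observed values. Write

$$
N_*=d+\sqrt{md}+(m^2d/b)^{1/3}. \tag{1.3}
$$

| Feedback | Source | Samples | Queries |
|---|---|---|---|
| two-point | Shamir (2017) | arbitrary | $O(d\varepsilon^{-2})$ |
| one-point | Ye and Chang (2025) | $\sigma_0\le1$ | $O(d^2\varepsilon^{-4})$ |
| one-point | Obozov et al. (2026) | bounded second moment | $\tilde O(d^{2+1/\sqrt2}\varepsilon^{-2})$ |
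| one-point | **Theorem 1** | $m$ equally likely, any $\sigma_0$ | $O((d+m\log\frac1\varepsilon)\varepsilon^{-2})$ |
| one-point | **Theorem 2** | $m$ values, $\sigma_0\le1$ | $\tilde O(N_*\varepsilon^{-8})$ |
| one-point | **Theorem 3** | $m$ values, $\sigma_0\le1$ | $\Omega(\min\{N_*,d^2\})$ |

*Table 1. Query complexity for convex Lipschitz problems.*

For a fixed small error, the results have three consequences.

- **Linear dependence** holds exactly when $m=O(d)$.
- **With exact values**, the complexity is $\tilde\Theta(\sqrt{md})$ for $d\le m\le d^3$. This is the time needed to draw $d$ components twice. Revealing the indices would not improve it.
- **With polylogarithmic precision**, the complexity is $\tilde\Theta(m^{2/3}d^{1/3})$ for $d\le m\le d^{5/2}$. This is the time needed to draw $d$ components three times.

When $m$ is polynomially larger than $d$, these bounds are far below $m$, so most components are never drawn. The proofs rest on three contributions.

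**(i) Residuals matched by value.** We store observations in a table and subtract from each new answer a stored value close to it. At a random scale, close values are nearly always equal for our purposes. A match therefore reveals a directional derivative of one component.

**(ii) Denoising with biased matches.** If the table is small, matches favor components that are repeated or have large weight. Their average gradient can be far from $\nabla f$. We use them only to remove noise from a crude estimate of type (1.2). A randomized threshold test extracts the required correction from one query.

**(iii) Decoys at every scale.** The lower bound hides true repetitions among clusters of distinct components with nearly equal values. With $b$ bits there are only $O(b)$ scales to cover.

The closest earlier use of anonymous answers that we know is in learning mixtures of linear regressions from queries (Yin et al., 2019; Krishnamurthy et al., 2019). Those works align answers in order to recover every component. Our choice of scale uses the entropy telescoping behind local entropy averages (Hochman and Shmerkin, 2012). Our denoising iteration is a regularized least-mean-squares rule (Widrow and Hoff, 1960). Masking rare collisions by frequent ones is the source of the $m^{2/3}$ bound in closeness testing (Batu et al., 2013; Valiant, 2011). We combine it with a Gaussian form of the fingerprinting identity (see Bun et al., 2017).

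## 2 Preliminaries

### 2.1 Notation and Assumptions

The letters $c,C$ denote positive universal constants, and $\Pi$ is the Euclidean projection onto the unit ball.

**Assumption 1 (Finite sum).** We have $f=\sum_i p_if_i$, with at most $m$ components and unknown probabilities $p_i>0$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. The function $f$ has a minimizer $x^*$ with $\|x^*\|\le1$.

**Assumption 2 (Value variance).** For every $x$, $\ \sum_i p_i(f_i(x)-f(x))^2\le\sigma_0^2$.

**Definition 1.** A *one-point oracle of precision* $b\in[1,\infty]$ answers a query $x$ by drawing a fresh index $i\sim p$ and returning a number within $2^{-b}$ of $f_i(x)$. The index is not returned. The error may be random and may depend on everything that has happened so far.

The case $b=\infty$ is the stochastic oracle of Ye and Chang (2025). Finite $b$ is the usual bounded-error model (Berahas et al., 2022).

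For Lipschitz constant $L_0$ and radius $R$, measure $\varepsilon$, $\sigma_0$ and the oracle error in units of $L_0R$. Our algorithms query only the ball of radius $2$, and a convex Lipschitz function on that ball extends to $\mathbb R^d$. The assumptions are therefore needed only there, so least squares is covered.

Let $\mathsf N(d,m,b,\varepsilon)$ be the least query budget with which a randomized algorithm guarantees $\mathbb E f(\hat x)-f(x^*)\le\varepsilon$ under Assumptions 1 and 2 with $\sigma_0=1$.

Fix $0<\varepsilon\le1/2$. For a sufficiently large universal constant $C_0$, set

$$
q=\lceil C_0md/\varepsilon\rceil^8,\qquad \Lambda=\ln q\ge16,\qquad
K=\min\Big\{q,\Big\lfloor \frac{b}{30\log_2q}\Big\rfloor-1\Big\},\qquad \gamma=\frac{\Lambda}{K}.
$$

The upper bounds assume

$$
b\ge50\Lambda^2/\varepsilon^2. \tag{2.1}
$$

This gives $\gamma\le\max\{\Lambda/q,\,50\Lambda^2/b\}\le\varepsilon^2$.

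Let $f_\varepsilon(x)$ be the average of $f$ over the ball of radius $\varepsilon$ around $x$. It is convex, differentiable and $1$-Lipschitz, and $f\le f_\varepsilon\le f+\varepsilon$.

### 2.2 Properties of Matched Residuals

A *table at $x$ with $M$ centers and $n$ queries* is built as follows. We always have $mM\le q$.

1. Draw $z_1,\dots,z_M$ independently and uniformly from the ball of radius $\varepsilon$ around $x$. A *local query with displacement $u$* is a query at $z_j+u$, with a fresh uniform $j$.
2. Draw $\kappa\in\{1,\dots,K\}$ and $o\in[0,1]$ uniformly. Put $W=q^{-30\kappa}$ and $h_0=q^{-20}W$. The cells of the grid $o+W\mathbb Z$ are called *bins*.
3. Make $n$ local queries with displacement $0$. For each bin, store the first answer that falls in it.

The *matched residual* $\operatorname{Res}(u)$ costs at most one query. If $\|u\|\le q^{10}h_0$, make a local query with displacement $u$. If the bin of the answer holds a stored value, return the answer minus that value. In every other case return $0$.

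For the analysis, call a pair $\iota=(i,j)$ an *item*. It has probability $p_\iota=p_i/M$, value $c_\iota=f_i(z_j)$, and gradient $g_\iota=\nabla f_i(z_j)$, which exists almost surely.

An item $\iota$ is *matched* if step 3 drew an item whose value lies in the same bin as $c_\iota$. If $\iota'$ is the first such item, the *offset* of $\iota$ is $\Delta_\iota=c_\iota-c_{\iota'}$. A matched item is *clean* if $|\Delta_\iota|\le q^{-10}h_0$, and *dirty* otherwise.

**Lemma 1.**

(a) Outside an event of probability $O(q^{-9})$, the following holds for all $\|u\|\le q^{10}h_0$. If the query draws an unmatched item, then $\operatorname{Res}(u)=0$. If it draws a matched item $\iota$, then

$$
|\operatorname{Res}(u)-\Delta_\iota-\langle g_\iota,u\rangle|\le3q^{-10}h_0.
$$

(b) A freshly drawn item is dirty with probability at most $\gamma$. The same holds for the item drawn by any fixed query of step 3. These probabilities include the randomness of the table.

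Clean items need not have the correct mean gradient. However, their second moments control the correct gradient. Define

$$
Q(e)=\sum_{\iota\text{ clean}}p_\iota\langle g_\iota,e\rangle^2.
$$

**Lemma 2.** Let $\theta=\nabla f_\varepsilon(x)$. There are a random vector $\theta'$ and a random number $\Gamma$ such that $\langle\theta',e\rangle^2\le\Gamma Q(e)$ for all $e$, and

$$
\mathbb E\Gamma\le1+\frac{mM}{n},\qquad
\mathbb E\|\theta'-\theta\|^2\le3\Big(\frac1M+\frac1n+\gamma\Big).
$$

### 2.3 Matched Residual Feedback Algorithms

Both algorithms start at $x_1=0$ and take $T=\lceil\varepsilon^{-2}\rceil$ steps

$$
x_{k+1}=\Pi(x_k-\varepsilon\hat g_k).
$$

They return $\bar x=T^{-1}\sum_{k\le T}x_k$. They differ in how $\hat g$ is computed at the current point $x$.

> **Algorithm 1 (large table).**
>
> 1. Build a table with $M=1$. Use $n=\lceil m\ln(1/\varepsilon)\rceil$ if the components are known to be equally likely, and $n=\lceil m/\varepsilon\rceil$ otherwise.
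> 2. Draw $Z_1,\dots,Z_d\sim\mathcal N(0,I_d)$ and return
> $$\hat g=\frac1d\sum_{l=1}^d Z_l\operatorname{clip}\big(\operatorname{Res}(h_0Z_l)/h_0\big),$$
> where $\operatorname{clip}$ truncates to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$.

The second algorithm uses the parameters

$$
M=\lceil\varepsilon^{-2}\rceil,\qquad n=M\lceil N_*\rceil,\qquad
\lambda=\frac{\varepsilon^2}{1+m/N_*},
$$

$$
n_0=\Big\lceil\frac{\Lambda d(1+\sigma_0^2)}{\lambda\varepsilon^4}\Big\rceil,\qquad
\eta=\frac{\min\{1,\lambda\varepsilon^2/\gamma\}}{48\Lambda^5d},\qquad
S=\Big\lceil\frac{\Lambda}{\eta\lambda}\Big\rceil.
$$

> **Algorithm 2 (small table).**
>
> 1. Form a pilot estimate $\tilde g$ by averaging $n_0$ copies of $\frac d\varepsilon(Y-Y')u$. Here $u$ is uniform on the unit sphere, and $Y,Y'$ are the answers at $x+\varepsilon u$ and $x$.
> 2. Build a table with $M$ centers and $n$ queries. Set $v=0$.
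> 3. Repeat $S$ times:
>    - Independently draw $Z\sim\mathcal N(0,I_d)$, a uniform sign $\omega$, and uniform $U,U'\in(0,1)$.
>    - Put $h=h_0U^{-4}$ and $t=q^{-U'}$.
>    - Compute $r=\operatorname{Res}\big(h(\omega(\tilde g-v)+tZ)\big)$.
>    - Put $\Psi=\Lambda^3t\,\omega Z\,\mathbf 1\{|r|>\Lambda th\}$.
>    - Update $v\leftarrow\Pi\big(v+\eta(\Psi-\lambda v)\big)$.
> 4. Return $\hat g=v$.

Each query requires $O(d)$ arithmetic operations and at most one table lookup.

## 3 Convergence Analysis for Algorithm 1

With a large table, almost every item is clean. Algorithm 1 then behaves like a two-point method.

**Lemma 3.** Under Assumption 1 and (2.1), Algorithm 1 satisfies $\|\mathbb E\hat g-\nabla f_\varepsilon(x)\|\le C\varepsilon$ and $\mathbb E\|\hat g\|^2\le C$.

**Theorem 1.** Under Assumption 1 and (2.1), Algorithm 1 satisfies $\mathbb E f(\bar x)-f(x^*)\le C\varepsilon$. For equally likely components it uses

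$$
O\Big(\frac{d+m\log(1/\varepsilon)}{\varepsilon^2}\Big)
$$

queries. For arbitrary probabilities it uses $O(d\varepsilon^{-2}+m\varepsilon^{-3})$ queries.

Assumption 2 is not needed. The term $d^2\sigma_0^2\varepsilon^{-4}$ of Ye and Chang (2025) is replaced by a term that depends on neither the dimension nor the value variance.

## 4 Convergence Analysis for Algorithm 2

Suppose that $m\gg d$ and write $\beta=N_*/m$. Ignoring logarithms and powers of $\varepsilon$, the pilot has variance $\beta$ in each direction, so its total squared error $d\beta$ may be large.

Lemma 2 says that $Q$ has curvature at least about $\beta$ in the direction of the gradient. Since the trace of $Q$ is at most one, it has at most $1/\beta$ eigenvalues that large. Algorithm 2 keeps the part of the pilot in these directions and shrinks the rest, without ever estimating $Q$.

To do this, it needs to estimate $\langle g,w\rangle g$ from one measurement of $g$. The next lemma treats an idealized step. The random radius $t$ makes the variance small when $\langle g,w\rangle$ is small. The heavy tail of $h$ prevents an unknown offset from reversing the mean.

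**Lemma 4.** Fix $\|g\|\le1$, $w\in\mathbb R^d$ and $\Delta\in\mathbb R$. Draw $Z,\omega,h,t$ as in Algorithm 2. Put $a=\langle g,w\rangle$ and $y=\Delta/h+\omega a$. Let $\bar s$ be the truncation of $s=\langle g,Z\rangle$ to $[-\Lambda/2,\Lambda/2]$, and define

$$
\Psi^\circ=\Lambda^3t\,\omega Z\,\mathbf 1\{|y+t\bar s|>\Lambda t\}.
$$

Then:

(a) $\|\mathbb E\Psi^\circ\|\le2\Lambda$.

(b) If $|a|\le\Lambda/4$, then $\|\mathbb E\Psi^\circ-\chi ag\|\le2\Lambda/q$ for some $\chi\in[0,4]$. If also $|\Delta|\le h_0$, one can take $\chi\ge1/3$.

(c) $\mathbb E\|\Psi^\circ\|^2\le\Lambda^5d\min\{1,\ 2a^2+2\Delta^2/h_0^2\}$.

**Lemma 5.** Under Assumptions 1 and 2 and (2.1), Algorithm 2 computes $\hat g$ with $O((1+\sigma_0^2)\Lambda^8N_*\varepsilon^{-6})$ queries, and

$$
\mathbb E\|\hat g-\nabla f_\varepsilon(x)\|^2\le C\varepsilon^2.
$$

**Theorem 2.** Under the same conditions, Algorithm 2 satisfies $\mathbb E f(\bar x)-f(x^*)\le C\varepsilon$. Its number of queries is

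$$
O\left(\Big(d+\sqrt{md}+(m^2d/b)^{1/3}\Big)\frac{1+\sigma_0^2}{\varepsilon^8}\log^8\frac{md}{\varepsilon}\right).
$$

## 5 Lower Bound and Optimal Dimension Dependence

Each of the three terms in $N_*$ is necessary.

**Theorem 3.** There are universal constants $c,\varepsilon_0>0$ such that, for all $d,m\ge1$ and $b\in[1,\infty]$,

$$
\mathsf N(d,m,b,\varepsilon_0)\ge c\min\{N_*,d^2\}.
$$

The bound holds even for equally likely components with $1$-Lipschitz gradients, and for queries anywhere in $\mathbb R^d$. For $b=\infty$ it also holds when the oracle reveals the index.

**Corollary 4.** Let $\varepsilon\le\varepsilon_0$ and $b\ge C\varepsilon^{-2}\log^2(d/\varepsilon)$. For every $m$,

$$
c\min\{N_*,d^2\}\ \le\ \mathsf N(d,m,b,\varepsilon)\ \le\
C\varepsilon^{-8}\log^8(d/\varepsilon)\,\min\{N_*,d^2\}.
$$

For fixed $\varepsilon$ and $d\to\infty$, we have $\mathsf N=O(d)$ if and only if $m=O(d)$.

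For example, $m=d^2$ components require $\tilde\Theta(d^{3/2})$ exact values, or $\tilde\Theta(d^{5/3})$ values of polylogarithmic precision. The two costs agree once $b$ reaches $\sqrt d$.

## 6 Conclusion

For convex finite sums, the dimension dependence of one-point feedback is determined by the number of components and the precision of the values. It is linear when there are $O(d)$ components, and it remains below the general quadratic bound for much larger sums.

Our upper and lower bounds match in $d$, $m$ and $b$ up to logarithms. They do not match in $\varepsilon$, and we do not expect the exponent $8$ in Theorem 2 to be optimal. The joint dependence on all four parameters remains open, as does the range of precision below (2.1).

## A Auxiliary Lemmas

We use Stein's identity in the following form. For Lipschitz $\varphi:\mathbb R\to\mathbb R$ and $Z\sim\mathcal N(0,I_d)$,

$$
\mathbb E[Z\varphi(\langle g,Z\rangle)]=g\,\mathbb E\varphi'(\langle g,Z\rangle).
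$$

Both sides are zero when $g=0$.

**Lemma 6.** Suppose that, given the past, each $\hat g_k$ has bias at most $C\varepsilon$ for $\nabla f_\varepsilon(x_k)$ and second moment at most $C$. Then $\mathbb E f(\bar x)-f(x^*)=O(\varepsilon)$.

*Proof.* Projection is nonexpansive and $\|x_k-x^*\|\le2$. By convexity of $f_\varepsilon$,

$$
\mathbb E\|x_{k+1}-x^*\|^2\le\mathbb E\|x_k-x^*\|^2-2\varepsilon\,\mathbb E[f_\varepsilon(x_k)-f_\varepsilon(x^*)]+O(\varepsilon^2).
$$

Sum over $k$ and divide by $2\varepsilon T$. Jensen's inequality and $f\le f_\varepsilon\le f+\varepsilon$ finish the proof. ∎

**Lemma 7.** Let $\theta=\nabla f_\varepsilon(x)$. For any $n_0$, the pilot satisfies $\|\mathbb E\tilde g-\theta\|\le2d2^{-b}/\varepsilon$. For every fixed $\|g\|\le1$,

$$
\mathbb E\langle g,\tilde g-\theta\rangle^2\le\frac{4d(1+\sigma_0^2)}{\varepsilon^2n_0}+\frac{8d^24^{-b}}{\varepsilon^2}.
$$

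*Proof.* With exact answers, the summands are independent with mean $\theta$. This is the identity $\nabla f_\varepsilon(x)=\frac d\varepsilon\mathbb E[f(x+\varepsilon u)u]$ of Flaxman et al. (2005). Moreover, $\mathbb E[(Y-Y')^2\mid u]\le\varepsilon^2+2\sigma_0^2$ and $\mathbb E\langle g,u\rangle^2\le1/d$. Each summand therefore has variance at most $d(1+2\sigma_0^2/\varepsilon^2)$ along $g$. Oracle errors move the average by at most $2d2^{-b}/\varepsilon$. ∎

**Lemma 8.** Let $X$ be a standard Gaussian vector. Observe $\langle X,a_1\rangle,\langle X,a_2\rangle,\dots$, where each $a_k$ is determined by the earlier observations. Let $e_k$ be the normalized part of $a_k$ orthogonal to $a_1,\dots,a_{k-1}$, or zero if that part vanishes. Then observation $k$ changes the conditional mean of $X$ by $e_k$ times a variable that is standard Gaussian given the past.

*Proof.* By induction, the observations determine the projection of $X$ onto the span of the measurement vectors. The orthogonal part remains standard Gaussian. ∎

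## B Proofs of Section 2

**Proof of Lemma 1.** (a) Put $r_0=q^{10}h_0=q^{-10}W$. By the choice of $K$,

$$
2^{-b}\le q^{-30}W=q^{-10}h_0.
$$

The grid is uniformly shifted and there are at most $q$ items. So, with probability at least $1-4q^{-9}$, every $c_\iota$ is farther than $2r_0$ from the grid. In that case every local query with $\|u\|\le r_0$ returns an answer in the bin of its item's value.

Next fix $\iota=(i,j)$ and let

$$
D(u)=f_i(z_j+u)-c_\iota-\langle g_\iota,u\rangle.
$$

This function is nonnegative and convex. Put $r_1=\sqrt d\,r_0$. The ball of radius $r_0$ lies in the convex hull of the points $\pm r_1\mathbf e_l$, where the $\mathbf e_l$ are the coordinate vectors. Hence

$$
\sup_{\|u\|\le r_0}D(u)\le\sum_{l=1}^d\big[f_i(z_j+r_1\mathbf e_l)+f_i(z_j-r_1\mathbf e_l)-2f_i(z_j)\big].
$$

Each summand is nonnegative. Its integral over a line parallel to $\mathbf e_l$ is at most $2r_1^2$, because the derivative of $f_i$ along the line has total variation at most $2$. The volumes of the unit balls satisfy $\mathrm{vol}_{d-1}/\mathrm{vol}_d\le d/2$. Averaging over $z_j$ gives

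$$
\mathbb E\sup_{\|u\|\le r_0}D(u)\le d^3r_0^2/\varepsilon\le q^4r_0^2.
$$

By Markov's inequality and a union bound, the probability that this supremum exceeds $q^{-30}W$ for some item is at most $q^{15}W\le q^{-15}$. A residual contains one linearization error and two oracle errors, which proves (a).

(b) Fix the centers and $o$. For a random item $\iota$, let $J_k$ be the cell of $c_\iota$ in the grid $o+q^{-30k}\mathbb Z$. These grids are nested. Writing $H$ for entropy in nats, we have

$$
\sum_{k=1}^K H(J_{k+1}\mid J_k)\le H(J_{K+1})\le\ln(mM)\le\Lambda.
$$

Condition on $\kappa$ and on the bins of all drawn items. The item in question is not dirty if it is unmatched, or if it is the first table item in its bin. Otherwise it and that first item are independent draws from the conditional law of their common bin $B$. It can be dirty only if the two lie in different cells at level $\kappa+1$.

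If these cells have conditional probabilities $\pi_l$, this happens with probability

$$
1-\sum_l\pi_l^2\le\sum_l\pi_l\ln(1/\pi_l)=H(J_{\kappa+1}\mid J_\kappa=B).
$$

Averaging over $B$ and $\kappa$ gives at most $\Lambda/K=\gamma$. ∎

**Proof of Lemma 2.** Let $n_\iota$ be the number of table queries that drew $\iota$. Set

$$
\theta'=\sum_{\iota\text{ clean}}\frac{n_\iota}{n}g_\iota,\qquad
\Gamma=\sum_\iota\frac{n_\iota^2}{n^2p_\iota}.
$$

Cauchy–Schwarz gives $\langle\theta',e\rangle^2\le\Gamma Q(e)$. The bound $\mathbb En_\iota^2\le n^2p_\iota^2+np_\iota$ gives $\mathbb E\Gamma\le1+mM/n$.

Now pass from $\theta$ to $\sum_\iota p_\iota g_\iota$, then to $\sum_\iota n_\iota g_\iota/n$, and then to $\theta'$. The first two steps are sampling errors, with mean squares at most $1/M$ and $1/n$. The squared norm of the third step is at most the fraction of table queries that drew dirty items. Its expectation is at most $\gamma$ by Lemma 1(b). ∎

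## C Proofs of Section 3

**Proof of Lemma 3.** First replace each residual by its ideal value. This is $\Delta_\iota+h_0\langle g_\iota,Z\rangle$ for a matched item, and $0$ otherwise.

By Lemma 1(a), the replacement changes a summand by at most $3q^{-10}\|Z\|$, outside an event of probability $O(q^{-9})$. The change is always at most $2\varepsilon^{-1/2}\|Z\|$. By Hölder's inequality its $L^2$ norm is $O(\varepsilon)$. It therefore suffices to treat the ideal estimator.

Condition on the table. By Stein's identity, an ideal summand has mean $\sum_\iota p_\iota\pi_\iota g_\iota$. Here $\pi_\iota=0$ for unmatched items, and otherwise

$$
\pi_\iota=\mathbb P\big(|\Delta_\iota/h_0+\langle g_\iota,Z\rangle|<\varepsilon^{-1/2}\big).
$$

For clean items, Chebyshev's inequality gives $\pi_\iota\ge1-2\varepsilon$. The expected dirty mass is at most $\gamma$. The expected unmatched mass is at most $\sum_i p_i(1-p_i)^n$. This is at most $e^{-n/m}$ for equal probabilities and at most $m/n$ in general, so it is at most $\varepsilon$ in both cases. Since $\mathbb E\sum_\iota p_\iota g_\iota=\nabla f_\varepsilon(x)$, the bias is at most $4\varepsilon$.

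A summand has second moment at most $4d$ on a clean item and at most $d/\varepsilon$ on a dirty item. Given the table, the $d$ summands are independent and their mean has norm at most $1$. The second moment of their average is thus at most $1+4+\gamma/\varepsilon\le6$. ∎

**Proof of Theorem 1.** Combine Lemmas 3 and 6. The algorithm makes at most $T(n+d)$ queries. ∎

## D Proofs of Section 4

**Proof of Lemma 4.** Put $A=\Lambda-\operatorname{sgn}(y)\bar s$, so that $A\in[\Lambda/2,3\Lambda/2]$. The event in the definition of $\Psi^\circ$ is $\{t<|y|/A\}$. The variable $t$ has density $1/(\Lambda t)$ on $[1/q,1]$.

The event implies $t<2|y|/\Lambda$, a condition that does not involve $Z$. Therefore

$$
\mathbb E[\|\Psi^\circ\|^2\mid\omega,h]\le\Lambda^5d\int_0^{\min\{1,2|y|/\Lambda\}}t\,dt\le\Lambda^5d\min\{1,y^2\}.
$$

Since $h\ge h_0$, this proves (c).

For the mean, integrate over $t$ and apply Stein's identity:

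$$
\begin{aligned}
\mathbb E[\Psi^\circ\mid\omega,h]
&=\omega\Lambda^2\,\mathbb E_Z\Big[Z\Big(\min\{1,|y|/A\}-\frac1q\Big)_+\Big]\\
&=g\,\mathbb E_s\Big[\frac{\Lambda^2}{A^2}\,\omega y\,
\mathbf 1\{|s|<\Lambda/2,\ A/q<|y|<A\}\Big].
\end{aligned}
$$

The last integrand has absolute value at most $\Lambda^2/A\le2\Lambda$, which proves (a).

By symmetry of $s$, we may take $A=\Lambda-s$ in that expectation. Removing the condition $|y|>A/q$ changes it by at most $2\Lambda/q$. Up to this error,

$$
\mathbb E\Psi^\circ=g\,\mathbb E_s\Big[\frac{\Lambda^2}{A^2}\mathbf 1\{|s|<\Lambda/2\}\,F(A)\Big],
\qquad F(A)=\mathbb E_{\omega,h}\big[\omega y\,\mathbf 1\{|y|<A\}\big]. \tag{D.1}
$$

The quantity $F(A)$ is odd in $a$ and even in $\Delta$. We may therefore assume $\Delta\ge0$ and $0\le a\le\Lambda/4\le A/2$. Put $\delta=\Delta/h$. Averaging over $\omega$ gives

$$
\begin{cases}
a,&\delta<A-a,\\
-(\delta-a)/2\in[-A/2,0],&A-a\le\delta<A+a,\\
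0,&\delta\ge A+a.
\end{cases}
$$

Let $P(z)=\mathbb P(\delta<z)=\min\{1,(zh_0/\Delta)^{1/4}\}$, with $P=1$ if $\Delta=0$. Then

$$
P(A+a)-P(A-a)\le P(A-a)\Big[\Big(1+\frac{2a}{A-a}\Big)^{1/4}-1\Big]\le\frac aA\,P(A-a).
$$

It follows that $\frac a2P(A-a)\le F(A)\le a$. If $\Delta\le h_0$, then $\delta\le1<A-a$, so $F(A)=a$.

Finally, $\Lambda^2/A^2\in[4/9,4]$ and $\mathbb P(|s|<\Lambda/2)\ge3/4$. Substituting these bounds in (D.1) proves (b). ∎

**Proof of Lemma 5.**

*Step 1: number of queries.* Put $\bar\Gamma=1+m/N_*$. By (1.3), $d\bar\Gamma\le N_*$ and $d\bar\Gamma^2/b\le4N_*$. Also $d\bar\Gamma^2\le q$. Using the bound on $\gamma$ after (2.1),

$$
S\le C\Lambda^6d\Big(\frac{\bar\Gamma}{\varepsilon^2}+\frac{\gamma\bar\Gamma^2}{\varepsilon^6}\Big)
\le\frac{C\Lambda^8N_*}{\varepsilon^6}.
$$

The total $2n_0+n+S$ has the claimed order. For large $C_0$ we also have $S\le q$ and $\Lambda/q\le\lambda\varepsilon^2$.

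*Step 2: the ideal run.* Consider the run that uses the same randomness and the same pilot, with $\Psi$ replaced as follows. For a matched item it uses $\Psi^\circ$ with $g=g_\iota$, $\Delta=\Delta_\iota$ and $w=\tilde g-v$. For an unmatched item it uses $0$.

By Lemmas 1(a) and 7, with probability $1-O(1/q)$ the conclusion of Lemma 1(a) holds and $\|\tilde g\|\le q-1$. In each step, with probability $1-O(q^{-2})$,

$$
U\ge q^{-2},\qquad \|Z\|\le q^{3/2},\qquad |\langle g_\iota,Z\rangle|\le\Lambda/2.
$$

The displacement then has norm at most $q^{10}h_0$. If the two runs have agreed so far, they can differ in this step only when

$$
\big|\,|y+ts|-\Lambda t\,\big|\le3q^{-10}.
$$

The function $t\mapsto|y+ts|-\Lambda t$ has slope at most $-1$, and the density of $t$ is at most $q$. So this has probability at most $6q^{-9}$.

The runs therefore agree with probability $1-O(1/q)$. Both outputs lie in the unit ball, so it suffices to analyze the ideal run.

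*Step 3: drift and variance.* Put $\theta=\nabla f_\varepsilon(x)$ and $e=v-\theta$, so that $\|e\|\le2$. Define

$$
e_\iota=\langle g_\iota,e\rangle,\qquad
\nu_\iota=\langle g_\iota,\tilde g-\theta\rangle,\qquad
V=\sum_\iota p_\iota\nu_\iota^2,\qquad
D=\sum_{\iota\text{ dirty}}p_\iota.
$$

For a matched item, Lemma 4 applies with $a=\nu_\iota-e_\iota$. If $|a|\le\Lambda/4$, part (b) bounds the inner product of $e$ with the mean by

$$
\chi e_\iota(\nu_\iota-e_\iota)+\frac{4\Lambda}{q}
\le-\frac{e_\iota^2}{6}\mathbf 1\{\iota\text{ clean}\}+2\nu_\iota^2+\frac{4\Lambda}{q}.
$$

If $|a|>\Lambda/4\ge4$, then $|\nu_\iota|\ge2$. Part (a) bounds the same inner product by $4\Lambda\le-e_\iota^2/6+2\Lambda\nu_\iota^2$.

Let $\mathbb E'$ denote expectation over the current step. Averaging over items, and using part (c), gives

$$
\begin{aligned}
\langle e,\mathbb E'\Psi\rangle&\le-\tfrac16Q(e)+2\Lambda V+4\Lambda/q,\\
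\mathbb E'\|\Psi\|^2&\le\Lambda^5d\,\big(4Q(e)+4V+1/q+D\big).
\end{aligned}
$$

*Step 4: the recursion.* Let $e_+$ be the error after the step. Since $\|\theta\|\le1$ and $\eta\Lambda^5d\le1/48$,

$$
\begin{aligned}
\mathbb E'\|e_+\|^2\le{}&(1-2\eta\lambda)\|e\|^2-2\eta\lambda\langle e,\theta\rangle-\frac\eta6Q(e)\\
&+5\eta\Lambda V+\frac{9\eta\Lambda}{q}+2\eta^2\Lambda^5dD+2\eta^2\lambda^2.
\end{aligned}
$$

Lemma 2 gives

$$
-2\lambda\langle e,\theta\rangle\le\tfrac16Q(e)+6\lambda^2\Gamma+\lambda\|e\|^2+\lambda\|\theta-\theta'\|^2.
$$

Thus $\mathbb E'\|e_+\|^2\le(1-\eta\lambda)\|e\|^2+\eta\lambda\mathcal R$, where

$$
\mathcal R=\|\theta-\theta'\|^2+6\lambda\Gamma+\frac{5\Lambda V+9\Lambda/q+2\eta\Lambda^5dD}{\lambda}+2\eta\lambda.
$$

Lemma 2 gives $\mathbb E\|\theta-\theta'\|^2\le9\varepsilon^2$ and $\lambda\,\mathbb E\Gamma\le\varepsilon^2$. The centers are independent of the pilot, so Lemma 7 gives $\mathbb EV\le4\lambda\varepsilon^2/\Lambda+1/q$. Lemma 1(b) gives $\mathbb ED\le\gamma$.

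With our parameters, these bounds imply $\mathbb E\mathcal R\le C\varepsilon^2$. After $S$ steps, the mean squared error is at most $\exp(-\Lambda)+C\varepsilon^2=O(\varepsilon^2)$. ∎

**Proof of Theorem 2.** Lemma 5 bounds the bias by $C\varepsilon$, and $\|\hat g\|\le1$. Apply Lemma 6 and multiply the query count by $T$. ∎

## E Proofs of Section 5

**Proof of Theorem 3.** The class grows with $m$, so we may assume $m\le d^3$. We may also assume that $d$ exceeds a large constant. For bounded $d$ it suffices that one query is necessary, as the functions $\|x\pm\mathbf e_1\|$ show.

Fix an algorithm that makes $N$ queries and has expected error at most $\varepsilon_0$.

*Step 1: a convex family.* Let $\rho(x)=\sqrt{1+\|x\|^2}$ and $\Phi(x)=x/\rho(x)$. Consider equally likely components

$$
f_i(x)=c_i+12\rho(x)+\langle g_i,\Phi(x)\rangle. \tag{E.1}
$$

Use primes for derivatives along a direction $v$. Direct calculation gives

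$$
\rho\rho''=\|v\|^2-\rho'^2,\qquad
\Phi''=-\frac{2\rho'}{\rho^2}(v-\rho'\Phi)-\frac{\rho''}{\rho}\Phi.
$$

Both $\|v-\rho'\Phi\|^2$ and $\rho'^2/\rho^2$ are at most $\rho\rho''$. Hence $\|\Phi''\|\le3\rho''$. If $\|g_i\|\le4$, then $f_i$ is convex and $16$-Lipschitz, and its gradient is $24$-Lipschitz.

Call an instance *valid* if all $\|g_i\|\le4$ and the average of the $c_i^2$ is at most a constant $C_1$. A valid instance has its minimizer in the unit ball, because $12(\sqrt2-1)>4$. After division by a constant $C_2$ depending on $C_1$, it satisfies all the assumptions of the theorem. We work with the undivided functions.

Let $\bar g$ be the average of the $g_i$. Comparison with the point $-\bar g/24$ shows that every valid instance satisfies

$$
f(x)-f(x^*)\ge\langle\bar g,\Phi(x)\rangle+\|\bar g\|^2/96. \tag{E.2}
$$

We use two random instances built from $\theta\sim\mathcal N(0,I_d/d)$. Each has the following properties:

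- $\mathbb E\|\bar g-a_0\theta\|^2=O(1/d)$, where $a_0$ is $1$ or $1/2$;
- $\mathbb E\|\bar g\|^4=O(1)$;
- the probability of being invalid is arbitrarily small when $C_1$ and $d$ are large.

Take expectations in (E.2), and bound the contribution of invalid instances by Cauchy–Schwarz. Choose $C_1$ large and then $\varepsilon_0$ small. The output $\hat x$ must then satisfy

$$
\mathbb E\langle\theta,\Phi(\hat x)\rangle\le-c. \tag{E.3}
$$

The first instance has one component, with $c_1=0$ and $g_1=\theta$, and exact answers. By Lemma 8, the conditional mean of $\theta$ after $N$ queries has expected squared norm at most $N/d$. So (E.3) forces $N\ge cd$.

If $N\ge m$, this already proves $N\ge cN_*$. From now on assume $N<m$, and put $\ell=\lfloor m/N\rfloor\ge m/(2N)$.

*Step 2: signals and decoys.* Put $\tau=2^{-b}$. The second instance has $N$ blocks of $\ell$ components each. Given $\theta$, all the following choices are independent.

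Each block has clusters $j=1,2,\dots$. Cluster $j$ has center $\mu_j\sim\mathcal N(0,4)$ and a radius $s_j$ whose logarithm is uniform on $[\ln\tau,\ln64]$. If $b=\infty$, take $s_j=0$.

Each component $i$ receives a vector $G_i\sim\mathcal N(\theta,I_d/d)$ and a label, which equals $j\ge0$ with probability $2^{-j-1}$.

- Label $0$ makes it a *signal*. Then $c_i\sim\mathcal N(0,1)$ and $g_i=\zeta_iG_i$, with $\zeta_i$ uniform on $[1/2,3/2]$.
- Label $j\ge1$ makes it a *decoy*. Then $c_i$ is uniform on $[\mu_j-s_j,\mu_j+s_j]$ and $g_i=0$.

The oracle adds independent errors that are uniform on $[-\tau,\tau]$.

The properties in Step 1 hold with $a_0=1/2$. Indeed, there are at least $N\ge cd$ components, $\mathbb Ec_i^2=O(1)$, and $\mathbb P(\|G_i\|>2)\le e^{-cd}$. We subtract the known term $12\rho(x)$ from all answers.

*Step 3: reduction to one block.* Put $\Xi=d\sum_i(G_i-\theta)$. The centered Gaussian vector $d\theta-\Xi$ is uncorrelated with every $G_i$. The output depends only on the $G_i$ and on independent randomness. Therefore

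$$
d\,\mathbb E\langle\theta,\Phi(\hat x)\rangle=\mathbb E\langle\Xi,\Phi(\hat x)\rangle.
$$

Let $\mathcal F_0$ be generated by $\theta$, the random seed of the algorithm, and the sequence of blocks drawn by the oracle. Let $\mathcal F$ also include the answers. By (E.3),

$$
cd^2\le\mathbb E\big\|\mathbb E[\Xi\mid\mathcal F]\big\|^2.
$$

Write $\Xi=\sum_B\Xi_B$, where $\Xi_B$ collects the terms of block $B$. Given $\mathcal F_0$, the hidden variables of different blocks are independent. They remain independent as answers arrive, because each answer depends on one block and on a query determined by earlier answers.

The conditional means of the $\Xi_B$ are thus martingales that start at zero and change at disjoint times. They are orthogonal, and so

$$
cd^2\le\sum_B\mathbb E\big\|\mathbb E[\Xi_B\mid\mathcal F]\big\|^2. \tag{E.4}
$$

Fix a block, and let $k\sim\mathrm{Bin}(N,1/N)$ be the number of queries it receives. Let $\mathcal H$ contain all hidden variables except the $G_i$ and the values $c_i$ of signals. In particular, it contains the drawn indices. Put $\Xi_B^\circ=\mathbb E[\Xi_B\mid\mathcal F,\mathcal H]$.

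Given $\mathcal F_0$ and $\mathcal H$, the vectors $(c_i,\sqrt d(G_i-\theta))$ of the signals are independent standard Gaussians. A query to signal $i$ measures its vector along $(1,\zeta_i\Phi(x)/\sqrt d)$. By Lemma 8, the first such query adds at most $9/4$ to the second moment of $\Xi_B^\circ$. Each later one adds at most $d$. Hence

$$
\mathbb E[\|\Xi_B^\circ\|^2\mid\mathcal F_0,\mathcal H]\le3k+dR_B, \tag{E.5}
$$

where $R_B$ counts the queries in the block that repeat an earlier signal.

*Step 4: a repeated signal resembles two decoys.* Suppose that $b<\infty$. Fix $\theta$ and two query points. Let $y$ be the first answer, and let $r$ be the second answer minus the first.

First suppose that both answers come from one signal, and fix its vector $G$ with $\|G\|\le2$. Then $r=\zeta a+e'$, where $|a|\le4$ and $e'$ is the difference of the two oracle errors. The density of $r$ is at most $\min\{1/|a|,1/(2\tau)\}$. It is supported on $|r|\le3|a|/2+2\tau\le7$.

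Given everything except $c_i$, the variable $y$ is Gaussian with variance $1$ and mean of absolute value at most $4$. The joint density, restricted to $\|G\|\le2$, therefore satisfies

$$
p_{\rm sig}(y,r)\le\frac{C}{|r|+\tau}\,e^{-(|y|-4)_+^2/2}\,\mathbf 1\{|r|\le7\}.
$$

Now suppose that the answers come from two distinct decoys in one cluster. Fix $|r|\le7$. With probability at least $c/b$, the radius $s$ of the cluster lies in $[4(|r|+\tau),8(|r|+\tau)]$. In that case the difference of the answers has density at least $3/(8s)$ at $r$.

Given everything except the cluster center, $y$ is Gaussian with variance $4$ and mean of absolute value at most $65$. Thus

$$
p_{\rm dec}(y,r)\ge\frac{c}{b(|r|+\tau)}\,e^{-(|y|+65)^2/8}\qquad(|r|\le7).
$$

Combining the two estimates gives

$$
p_{\rm sig}\le Cb\,p_{\rm dec}\quad\text{everywhere}. \tag{E.6}
$$

*Step 5: the posterior probability of a repetition.* Let $A_1$ be the event that the $k$ queries draw exactly $k-1$ distinct components and that the repeated one is a signal. Let $E$ be the event that some component of the block has $\|G_i\|>2$. We claim that, for finite $b$,

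$$
\mathbb P(A_1\mid\mathcal F)\le\frac{Ck^24^kb}{\ell}+\mathbb P(E\mid\mathcal F). \tag{E.7}
$$

This is trivial if $k>\ell/2$, so suppose that $k\le\ell/2$. A *pattern* specifies which queries share a component, together with the labels of the drawn components.

Take a pattern in $A_1$. Replace its repeated signal by two distinct decoys with label $j$, where $j\le k-1$ is the smallest positive label unused by the other queries. The ratio of the old prior probability to the new one is

$$
\frac{4^{j+1}}{2(\ell-k+1)}\le\frac{4^k}{\ell}.
$$

For fixed query points, the other $k-2$ answers have the same law under both patterns and are independent of the pair. By (E.6), the likelihood of the old pattern, restricted to $E^c$, is at most $Cb$ times that of the new pattern. Adaptivity does not affect this comparison, since $\mathcal F$ determines the query points.

For each fixed pair of queries the replacement is injective. Summing over patterns and over the at most $k^2$ pairs proves (E.7).

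*Step 6: conclusion.* Let $A_0=\{R_B=0\}$, and let $A_2$ be the complement of $A_0\cup A_1$. On $A_2$, at least two queries repeat an earlier component. Hence

$$
\mathbb P(A_1\mid\mathcal F_0)\le k^2/\ell,\qquad
\mathbb P(A_2\mid\mathcal F_0)\le k^4/\ell^2.
$$

All three events are determined by $\mathcal F_0$ and $\mathcal H$. By Cauchy–Schwarz,

$$
\big\|\mathbb E[\Xi_B\mid\mathcal F]\big\|^2
\le3\sum_{j=0}^2\mathbb P(A_j\mid\mathcal F)\,
\mathbb E\big[\|\Xi_B^\circ\|^2\mathbf 1_{A_j}\mid\mathcal F\big].
$$

For $j=0,2$, bound the posterior probability by $1$. For $j=1$, use the smaller of $1$ and (E.7). The expected contribution of $\mathbb P(E\mid\mathcal F)$ is at most

$$
3\sqrt{\mathbb P(E)\,\mathbb E\|\Xi_B\|^4}\le C\sqrt{\ell e^{-cd}}\,\ell d^2=O(1),
$$

because $\ell\le d^3$. Applying (E.5) to the remaining terms gives

$$
\begin{aligned}
\mathbb E\big\|\mathbb E[\Xi_B\mid\mathcal F]\big\|^2
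&\le C\,\mathbb E\Big[1+k+\min\Big\{1,\frac{k^24^kb}{\ell}\Big\}\frac{k^2(k+d)}{\ell}+\frac{k^5d}{\ell^2}\Big]\\
&\le C\Big(1+d\min\Big\{\frac1\ell,\frac b{\ell^2}\Big\}\Big).
\end{aligned}
$$

The last step uses $\mathbb E5^k\le e^4$ and $b\ge1$. Substituting in (E.4),

$$
cd^2\le N+d\min\Big\{\frac{N^2}{m},\frac{bN^3}{m^2}\Big\}.
$$

So either $N\ge cd^2$, or both $N\ge c\sqrt{md}$ and $N\ge c(m^2d/b)^{1/3}$. Together with $N\ge cd$, this proves the bound.

For $b=\infty$, Steps 4 and 5 are not used. The other steps remain valid when the drawn indices are included in $\mathcal F$, which proves the final assertion. ∎

**Proof of Corollary 4.** The lower bound is Theorem 3. For $m\le d^3$, apply Theorem 2 with accuracy $\varepsilon/C$. In this range $\Lambda=O(\log(d/\varepsilon))$, so (2.1) holds.

For every $m$, we may instead use the pilot itself as $\hat g$, with $n_0=\lceil d^2/\varepsilon^2\rceil$. Lemma 7 gives bias $O(\varepsilon)$ and second moment $O(1)$. By Lemma 6, $O(d^2\varepsilon^{-4})$ queries then suffice. Since $N_*\ge d^2$ when $m>d^3$, the better of the two methods gives the upper bound.

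If $m=O(d)$ and $\varepsilon$ is fixed, Theorem 1 gives $\mathsf N=O(d)$. Conversely, Theorem 3 gives $\mathsf N/d\ge c\min\{\sqrt{m/d},d\}$, so $\mathsf N=O(d)$ forces $m=O(d)$. ∎
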